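# The Cost of Indefiniteness Is Additive, up to Logarithms, for Smooth Convex Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study saddle point problems for $f(x,y)=h_0(x)+y^Th(x)-r(y)$. Here $x\in\mathbb R^n$, the multiplier $y$ lies in a known compact convex subset of $\mathbb R^\nu$, $r$ is known and convex, and each $f(\cdot,y)$ is convex with $L$-Lipschitz gradient. This is a nonlinear counterpart of an indefinite linear system with $\nu$ negative eigenvalues, and it includes smooth convex programming with $\nu$ nonlinear constraints. An oracle call returns $h_0(x)$, $h(x)$ and one gradient $\nabla_xf(x,y)$. Up to logarithmic factors, we reach accuracy $\varepsilon$ from distance $R$ with $\nu+\sqrt{LR^2/\varepsilon}$ calls. In the strongly convex case with condition number $\kappa$, we need $\nu+\sqrt\kappa$ calls. Earlier bounds with the same dependence on $\varepsilon$ and $\kappa$ multiply the two terms. The sum is optimal among deterministic algorithms, again up to logarithms. For general concave dependence on $y$ we obtain the weaker bound $\nu+\sqrt{\nu LR^2/\varepsilon}$. All bounds count oracle calls in exact arithmetic; auxiliary problems in the multipliers are not charged.

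**Key Words.** Large-scale optimization, indefinite problems, saddle points, nonlinear constraints, planar methods, oracle complexity.

## 1. Introduction

The conjugate gradient method (Ref. 1) solves a symmetric positive definite system

$$Ax=b \tag{1}$$

in a number of steps proportional to the square root of the condition number. If $A$ is indefinite, the method may break down. The planar methods of Luenberger, Hestenes and Fasano (Refs. 2–4) repair it by occasionally generating a second direction.

In Fasano's algorithm a cheap inequality test selects either an ordinary step or a planar step. When the test is tuned so that each $2\times2$ pivot has negative determinant (Ref. 4, Proposition 2.2), each planar step accounts for one negative eigenvalue of $A$. Thus the inertia bounds the number of repairs. The total work is another matter: for general indefinite systems it is proportional to the condition number itself, even for randomized algorithms (Refs. 5–6).

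In optimization, (1) is the linearization of a stationarity condition. We ask whether the nonlinear problem can be solved at the price of the definite case, plus roughly one repair per negative eigenvalue. We answer this question for Lagrangian saddle points,

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x)=\max_{y\in Y}f(x,y),\qquad f(x,y)=h_0(x)+y^Th(x)-r(y), \tag{2}$$

under the following assumption.

**(A)** The set $Y\subset\mathbb R^\nu$ is compact and convex, with nonempty interior. The function $r$ is convex and continuous on $Y$. Both $Y$ and $r$ are known. For every $y\in Y$, the function $f(\cdot,y)$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient.

The Hessian of $f$, where it exists, has at most $\nu$ negative eigenvalues. Problem (2) covers convex programming with $\nu$ smooth constraints, and the minimization of the maximum of $\nu+1$ smooth convex functions.

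A *call* at $(x,y)\in\mathbb R^n\times Y$ returns $h_0(x)$, $h(x)$ and $\nabla_xf(x,y)$. This is the usual first-order oracle for saddle point problems. By reverse differentiation, it costs a constant multiple of one evaluation of $(h_0,h)$, whereas the full Jacobian takes about $\nu$ calls (Ref. 7).

If $h$ is affine, $\nu+1$ calls reveal its Jacobian once and for all, and an additive bound is elementary. The difficulty is that the Jacobian of a nonlinear $h$ changes at every step. The known methods fall into two classes.

- *Methods with the unconstrained rate.* These take $O(\sqrt{LR^2/\varepsilon})$ iterations from distance $R$, but evaluate the full Jacobian at each iteration (Ref. 8, Section 2.3, and Ref. 9). Alternatively, they apply a cutting plane method to $y$ and solve a smooth problem in $x$ for each cut (Refs. 10–11). In both cases the bound on the calls is at least the *product* $\nu\sqrt{LR^2/\varepsilon}$.
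- *Primal-dual methods.* These use $O(1)$ calls per iteration, but need order $1/\varepsilon$ iterations (Ref. 12). That order cannot be improved if $\nu$ is itself of order $1/\varepsilon$ (Ref. 13).

We prove that, up to logarithmic factors, the complexity of (2) is the *sum*

$$\nu+\sqrt{LR^2/\varepsilon}. \tag{3}$$

The upper bound is Theorem 2.3, its strongly convex version is Theorem 2.2, and the deterministic lower bound is in Section 2.2. The size of the Jacobian enters only through a logarithm. For example, with $L=R=1$ and $\nu\approx\varepsilon^{-1/2}$, both classes above give order $\varepsilon^{-1}$, whereas (3) gives $\varepsilon^{-1/2}$. To our knowledge, no additive bound was known for nonlinear $h$.

From Ref. 4 we take the organization of the algorithm: an inequality test chooses between an ordinary step and a repair, and the repairs are charged to $\nu$. None of the results of that paper is needed in the proofs.

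Several other ingredients are known. The ordinary step combines acceleration by optimistic online learning (Ref. 14) with a be-the-leader choice of $y$ (Ref. 15). Pulling the iterate toward an earlier point, so as to control gradient differences, is the idea behind Katyusha (Ref. 16). Rank-one learning of a *fixed* matrix after a failed test appears in Ref. 17, and the determinant potential is familiar from Ref. 18.

The new ingredient handles a *moving* Jacobian. We pull the iterate toward earlier points at all dyadic time scales. The convexity gained in this way pays for a quadratic penalty on $y$ that only ever grows, and that grows exactly in the directions where the Jacobian has caused a failure.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|y\|_M^2=y^TMy$, and $\nabla$ is the gradient with respect to $x$. Constants in $O(\cdot)$ are absolute. The starting point is $x_0$, and

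$$V=\max_{y\in Y}\|\nabla f(x_0,y)\|.$$

Section 2 describes the algorithm, and Section 2.1 analyzes it. Section 2.2 gives the lower bound, and Section 2.3 treats general concave dependence on $y$. Section 3 lists what remains open.

## 2. New Algorithm

An affine change of $y$ preserves the form (2) and the number of calls. By John's theorem (Ref. 19), we may therefore assume that

$$\{\|y\|\le1\}\subseteq Y\subseteq\{\|y\|\le\nu\}. \tag{4}$$

The algorithm runs in cycles. Given an integer $m\ge1$, a cycle starts at $u_0$ and generates points $u_1,\dots,u_T$, where $T=2^{m-1}$.

For $0\le l<m$, the *edges of level $l$* are the pairs $(k-2^l,k)$ such that $1\le k\le T$ and $2^l$ divides $k$. Let $I(k)$ be the set of indices $i$ for which $(i,k)$ is an edge. Then $k-1\in I(k)$, $|I(k)|\le m$ and $\sum_k|I(k)|<2T$. We also introduce a *root edge* $o$. For $e=(i,k)$, define

$$G_e(y)=\nabla f(u_k,y)-\nabla f(u_i,y),\qquad G_o(y)=\nabla f(u_0,y),$$

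$$S_e(y)=f(u_i,y)+f(u_k,y)-2f\big(\tfrac12(u_i+u_k),y\big).$$

All these functions are affine in $y$. One call at the midpoint determines $S_e$ completely, once the endpoints have been evaluated.

For $0\le k<T$, the binary digits of $k$, read from the most significant one, give a chain of at most $m-1$ edges from $0$ to $k$. Let $\mathcal P(k)$ consist of this chain and of $o$. Then

$$|\mathcal P(k)|\le m,\qquad \nabla f(u_k,y)=\sum_{e\in\mathcal P(k)}G_e(y). \tag{5}$$

Given a tolerance $\varepsilon>0$, the parameters are

$$a=\frac{T}{768Lm^3},\qquad \beta=6m^2a^2,\qquad w=16L\beta,$$

$$\theta=\frac{aT\varepsilon}{24},\qquad \eta=\frac{\theta}{\nu^2},\qquad \tau=\frac\theta T,\qquad s_j=\frac{\sqrt{\tau/\beta}}{2Lj}\quad(j\ge1).$$

They satisfy

$$aT=8mw,\qquad 4La^2\le w,\qquad \beta L^2\sum_{j\ge1}s_j^2\le\tau. \tag{6}$$

The $j$-th repair of a cycle selects an edge $e$ and a unit vector $v_j\in\mathbb R^n$. If $e=(i,i')$, it forms the difference quotient

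$$q_j(y)=\frac{f(u_{i'}+s_jv_j,y)-f(u_{i'},y)}{s_j}-\frac{f(u_i+s_jv_j,y)-f(u_i,y)}{s_j}. \tag{7}$$

If $e=o$, only the first fraction is kept, with $i'=0$. The function $q_j$ is affine in $y$ and costs at most two new calls. We denote its gradient in $y$ by $c_j$.

**Table 1: One cycle of Algorithm DM (dyadic momentum) for problem (2).**

- **Step 0.** Given $u_0$, set $z_0=u_0$, $\Psi(y)=-\eta\|y\|^2$, $M=\eta I$, $k=1$, $j=0$. Attach an empty list of vectors to each edge.

- **Step $k$.** Compute
$$\tilde y=\arg\max_Y\Psi,\qquad \hat g_k=\nabla f(u_{k-1},\tilde y),\qquad \hat z_k=z_{k-1}-a\hat g_k,$$
$$u_k=\frac{a\hat z_k+w\sum_{i\in I(k)}u_i}{a+w|I(k)|},$$
$$\Delta_k(y)=af(u_k,y)+w\sum_{i\in I(k)}\Big[f(u_k,y)-f(u_i,y)+\tfrac12S_{(i,k)}(y)\Big],$$
$$y_k=\arg\max_Y(\Psi+\Delta_k),\qquad d=\nabla f(u_{k-1},y_k)-\hat g_k.$$
If $a^2\|d\|^2\le\|y_k-\tilde y\|_M^2+\tau$, go to Step $k_A$. Otherwise, go to Step $k_B$.

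- **Step $k_A$ (acceptance).** Set $g_k=\nabla f(u_k,y_k)$ and $z_k=z_{k-1}-ag_k$, and replace $\Psi$ by $\Psi+\Delta_k$. If $k=T$, STOP and return the averages $\bar u$ of $u_1,\dots,u_T$ and $\bar y$ of $y_1,\dots,y_T$. Otherwise, increase $k$ by one and go to Step $k$.

- **Step $k_B$ (repair).** Increase $j$ by one. Choose $e\in\mathcal P(k-1)$ maximizing the norm of $d_e=G_e(y_k)-G_e(\tilde y)$. Let $v_j$ be the normalized component of $d_e$ orthogonal to the list of $e$, and append it to that list. Form $q_j$ by (7). Replace $\Psi$ by $\Psi-\beta q_j^2$ and $M$ by $M+\beta c_jc_j^T$. Discard $u_k$ and $y_k$, and repeat Step $k$.

Each $\Delta_k$ equals an affine function minus $ar$. Hence $\Psi$ is known explicitly, and the maximizations over $Y$ need no calls. Moreover, $\Psi(y)+y^TMy$ is always concave, so that

$$\Psi(y)\le\Psi(\tilde y)-\|y-\tilde y\|_M^2,\qquad y\in Y. \tag{8}$$

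Observe also that a repair uses only edges between points that have already been accepted.

### 2.1. Convergence Results

In this section (A) holds and $(x^*,y^*)$ denotes a saddle point:

$$f(x^*,y)\le f(x^*,y^*)\le f(x,y^*),\qquad x\in\mathbb R^n,\ y\in Y.$$

We write $E(x)=f(x,y^*)-f(x^*,y^*)\ge0$. We use the standard inequalities (Ref. 8, Theorem 2.1.5) for a convex $\varphi$ with $L$-Lipschitz gradient on $\mathbb R^n$:

$$\frac{\|\nabla\varphi(x)-\nabla\varphi(u)\|^2}{2L}\le\varphi(x)-\varphi(u)-\nabla\varphi(u)^T(x-u)\le\frac L2\|x-u\|^2. \tag{9}$$

**Lemma 2.1.** Let $y\in Y$. For $e=(i,k)$, put

$$D_e(y)=f(u_i,y)-f(u_k,y)-\nabla f(u_k,y)^T(u_i-u_k).$$

Then

$$\|G_e(y)\|^2\le2LD_e(y),\qquad \|G_e(y)\|^2\le4LS_e(y),\qquad S_e(y)\le D_e(y). \tag{10}$$

If the $j$-th repair selects an edge $e$, possibly the root edge, then

$$|q_j(y)-v_j^TG_e(y)|\le Ls_j/2. \tag{11}$$

**Proof.** The first inequality in (10) is (9). For the second, apply (9) with $u=(u_i+u_k)/2$ and with $x=u_i$ and $x=u_k$ in turn. Add the results; the linear terms cancel, and $\|p\|^2+\|p'\|^2\ge\frac12\|p-p'\|^2$ gives the claim. The third follows by bounding $f$ at the midpoint from below by its tangent at $u_k$.

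By (9), each fraction in (7) exceeds the corresponding directional derivative by an amount in $[0,Ls_j/2]$. This gives (11). $\square$

**Lemma 2.2.** Step $k_B$ is well defined, and it at least doubles $\det M$.

**Proof.** Put $\delta=y_k-\tilde y$ and $N=(\|\delta\|_M^2+\tau)^{1/2}$. The test has failed, so $a\|d\|>N$; in particular $\delta\ne0$. By (5), $d$ is the sum of at most $m$ vectors $d_e$. The selected one therefore satisfies

$$\beta\|d_e\|^2\ge6a^2\|d\|^2>6N^2.$$

By (11), applied at $y_k$ and at $\tilde y$, any vector $v_i$ attached to $e$ satisfies

$$|c_i^T\delta-v_i^Td_e|\le Ls_i. \tag{12}$$

Summing over the current list of $e$ and using (6), we get

$$\beta\sum_i(v_i^Td_e)^2\le2\beta\sum_i(c_i^T\delta)^2+2\beta L^2\sum_is_i^2\le2N^2.$$

The list is orthonormal. Hence the component $d_e^\perp$ orthogonal to it satisfies $\sqrt\beta\,\|d_e^\perp\|>2N$, and $v_j$ is well defined. Since $v_j^Td_e=\|d_e^\perp\|$, relation (12) for the new vector gives

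$$\sqrt\beta\,c_j^T\delta>2N-\sqrt\tau\ge N\ge\|\delta\|_M.$$

By the Cauchy–Schwarz inequality, $\beta c_j^TM^{-1}c_j\ge1$. The update multiplies $\det M$ by $1+\beta c_j^TM^{-1}c_j\ge2$. $\square$

The next theorem is the core of the analysis. Its bound does not depend on how many repairs have taken place.

**Theorem 2.1.** At any moment of a cycle at which exactly $k$ steps have been accepted,

$$a\sum_{i=1}^k\big[f(u_i,y^*)-f(x^*,y_i)\big]+\frac12\|z_k-x^*\|^2+\frac{a^2}2\sum_{i=1}^k\|\hat g_i\|^2\le C, \tag{13}$$

where the sums refer to accepted steps and

$$C=\tfrac12\|u_0-x^*\|^2+\big(m+\tfrac14\big)wE(u_0)+3\theta.$$

**Proof.** Let $\Theta=\max_Y\Psi+\frac12\|z-x^*\|^2$, where $z$ is the latest of the points $z_i$. Initially $\Theta=\frac12\|u_0-x^*\|^2$. A repair does not increase $\Theta$.

*Upper bound for $\Theta$.* Consider an accepted step $k$. The definition of $u_k$ reads

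$$w\sum_{i\in I(k)}(u_k-u_i)=a(\hat z_k-u_k).$$

Consequently,

$$w\sum_{i\in I(k)}\big[f(u_k,y_k)-f(u_i,y_k)\big]=ag_k^T(\hat z_k-u_k)-w\sum_{i\in I(k)}D_{(i,k)}(y_k).$$

By convexity, $f(u_k,y_k)+g_k^T(x^*-u_k)\le f(x^*,y_k)$. Using also $0\le S_e\le D_e$, we obtain

$$\Delta_k(y_k)\le af(x^*,y_k)+ag_k^T(\hat z_k-x^*)-\frac w2D_{(k-1,k)}(y_k). \tag{14}$$

The definitions of $z_k$ and $\hat z_k$ give the identity

$$ag_k^T(\hat z_k-x^*)=\frac12\|z_{k-1}-x^*\|^2-\frac12\|z_k-x^*\|^2+\frac{a^2}2\|g_k-\hat g_k\|^2-\frac{a^2}2\|\hat g_k\|^2. \tag{15}$$

Now $g_k-\hat g_k=G_{(k-1,k)}(y_k)+d$. By (10), (6) and the acceptance test,

$$\frac{a^2}2\|g_k-\hat g_k\|^2\le\frac w2D_{(k-1,k)}(y_k)+\|y_k-\tilde y\|_M^2+\tau. \tag{16}$$

Finally, (8) gives

$$\max_Y(\Psi+\Delta_k)\le\max_Y\Psi-\|y_k-\tilde y\|_M^2+\Delta_k(y_k). \tag{17}$$

By (14)–(17), the step increases $\Theta$ by at most $af(x^*,y_k)-\frac{a^2}2\|\hat g_k\|^2+\tau$. After $k\le T$ accepted steps, therefore,

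$$\max_Y\Psi+\frac12\|z_k-x^*\|^2\le\frac12\|u_0-x^*\|^2+\sum_{i=1}^k\Big[af(x^*,y_i)-\frac{a^2}2\|\hat g_i\|^2\Big]+\theta. \tag{18}$$

*Lower bound for $\Psi(y^*)$.* Let $\mathcal E$ be the set of edges $(i,i')$ with $i'\le k$. By construction,

$$\begin{aligned}\Psi(y^*)={}&-\eta\|y^*\|^2+a\sum_{i=1}^kf(u_i,y^*)+w\sum_{(i,i')\in\mathcal E}\big[E(u_{i'})-E(u_i)\big]\\&+\frac w2\sum_{e\in\mathcal E}S_e(y^*)-\beta\sum_jq_j(y^*)^2.\end{aligned}$$

The first term is at least $-\theta$, by (4). The edges of each level form a chain starting at $0$, so their sum telescopes and is at least $-E(u_0)$. Thus the third term is at least $-mwE(u_0)$.

By (11), (6) and Bessel's inequality for the list of each edge,

$$\beta\sum_jq_j(y^*)^2\le2\beta\|G_o(y^*)\|^2+2\beta\sum_{e\in\mathcal E}\|G_e(y^*)\|^2+\frac\tau2.$$

Since $\nabla f(x^*,y^*)=0$, relation (9) gives $\|G_o(y^*)\|^2\le2LE(u_0)$. By (10) and $w=16L\beta$, the right-hand side is then at most

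$$\frac w4E(u_0)+\frac w2\sum_{e\in\mathcal E}S_e(y^*)+\frac\tau2.$$

The terms in $S_e$ cancel, and we conclude that

$$\max_Y\Psi\ge\Psi(y^*)\ge a\sum_{i=1}^kf(u_i,y^*)-\big(m+\tfrac14\big)wE(u_0)-2\theta.$$

Together with (18), this proves (13). $\square$

**Theorem 2.2.** Assume (A). Suppose that $(x^*,y^*)$ is a saddle point, that $\|x_0-x^*\|\le R$, and that $f(\cdot,y^*)$ is $\mu$-strongly convex. Let $0<\varepsilon\le LR^2/2$, and put

$$\kappa=\frac L\mu,\qquad \ell=\ln\frac{2\nu\kappa(V+LR)^2}{L\varepsilon}.$$

Let $m$ be the least positive integer with $4^{m-1}\ge6144\,\kappa m^3$. Run $\lceil\ln(LR^2/\varepsilon)\rceil$ cycles of Algorithm DM, the first from $x_0$ and each later one from the preceding $\bar u$. Then the final output satisfies

$$f(\bar u,y^*)-f(x^*,\bar y)\le\varepsilon,\qquad \|\bar u-x^*\|^2\le2\varepsilon/\mu,$$

and the total number of calls is

$$O\Big(\big[\sqrt\kappa\,\ln^{3/2}(2\kappa)+\nu\,\ell\ln(2\kappa)\big]\ln\frac{LR^2}\varepsilon\Big). \tag{19}$$

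**Proof.** The choice of $m$ gives

$$aT\ge8/\mu,\qquad m=O(\ln2\kappa),\qquad T=O\big(\sqrt\kappa\,\ln^{3/2}(2\kappa)\big).$$

Strong convexity gives $\frac12\|u_0-x^*\|^2\le E(u_0)/\mu$. Using $aT=8mw$, we obtain

$$\frac C{aT}\le\Big(\frac18+\frac5{32}\Big)E(u_0)+\frac\varepsilon8=\frac9{32}E(u_0)+\frac\varepsilon8. \tag{20}$$

Consider a cycle with $E(u_0)\le LR^2/2$. By (9), the first cycle is of this kind.

*The accepted points are bounded.* By (20), $C\le aTLR^2/2\le T^2R^2/1536$. All terms on the left of (13) are nonnegative. Hence, for each accepted step,

$$\|\hat z_k-x^*\|\le\|z_{k-1}-x^*\|+a\|\hat g_k\|\le2\sqrt{2C}\le TR.$$

The same bound holds for $u_0$. Each accepted $u_k$ is a convex combination of $u_0$ and of accepted points $\hat z_i$, so $\|u_k-x^*\|\le TR$. It follows that $\|G_e(y)\|\le V+2LTR$ for all $y\in Y$ and for every edge that a repair can select, including $o$.

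*The repairs are few.* By (4) and (11),

$$\|c_j\|\le\max_{\|y\|\le1}|q_j(y)|\le V+2LTR+Ls_j/2.$$

The parameters satisfy $\beta/\eta\le\nu^2/(L\varepsilon)$ and $\tau/\eta\le\nu^2$. Since $\varepsilon\le LR^2/2$, we get

$$\frac{\beta\|c_j\|^2}\eta\le\Xi:=\frac{3\nu^2(V+2LTR)^2}{L\varepsilon},\qquad \Xi\ge1.$$

After $K$ repairs, Lemma 2.2 and the arithmetic-geometric mean inequality give

$$2^K\le\det(M/\eta)\le(1+K\Xi/\nu)^\nu.$$

With $t=K/\nu$, this implies $2^t\le(1+t)\Xi\le2^{1+t/2}\,\Xi$. Therefore

$$K\le2\nu\log_2(2\Xi)=O(\nu\ell).$$

In particular, the cycle terminates.

*Progress.* Apply (13) with $k=T$, together with convexity in $x$, concavity in $y$, and (20):

$$E(\bar u)\le f(\bar u,y^*)-f(x^*,\bar y)\le\frac9{32}E(u_0)+\frac\varepsilon8.$$

Hence $E(\bar u)\le LR^2/2$, and the argument applies to the next cycle. After $J$ cycles, the middle expression is at most $(9/32)^JLR^2/2+4\varepsilon/23$. Since $\ln(32/9)>1$, this is at most $\varepsilon$ for the stated $J$. The bound on $\|\bar u-x^*\|$ follows from strong convexity.

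*Cost.* Step $k$ followed by Step $k_A$ uses $O(|I(k)|)$ calls, for a total of $O(T)$ per cycle. Step $k$ followed by Step $k_B$ uses $O(m)$ calls. A cycle therefore costs $O(T+m\nu\ell)$ calls, which gives (19). $\square$

We now remove strong convexity and bound the error in the objective of (2). The algorithm here needs the value of $V$, which $\nu+1$ calls determine; any upper bound may be used in its place.

**Theorem 2.3.** Assume (A), and suppose that $\Phi$ has a minimizer $x^\circ$ with $\|x^\circ-x_0\|\le R$. Let $0<\varepsilon\le LR^2$ and $\ell=\ln[2\nu(V+LR)R/\varepsilon]$. Then a deterministic algorithm finds $x$ with $\Phi(x)-\Phi(x^\circ)\le\varepsilon$ using

$$O\Big(\sqrt{LR^2/\varepsilon}\;\ell^{5/2}+\nu\,\ell^3\Big) \tag{21}$$

calls.

**Proof.** Add $\frac\mu2\|x-x_0\|^2$ to $h_0$, with $\mu=\varepsilon/R^2$. The new problem satisfies (A) with constant $L+\mu\le2L$, and it has the same $V$. It is $\mu$-strongly convex in $x$ and $Y$ is compact, so it has a saddle point $(x^*,y^*)$.

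Comparing the regularized objective at $x^*$ and at $x^\circ$ gives

$$\|x^*-x_0\|\le R,\qquad \Phi(x^*)\le\Phi(x^\circ)+\varepsilon/2.$$

Apply Theorem 2.2 with tolerance $\mu\varepsilon^2/[8(V+2LR)^2]$. The output $x$ satisfies

$$\|x-x^*\|\le\frac{\varepsilon}{2(V+2LR)}\le R.$$

The function $\Phi$ is $(V+2LR)$-Lipschitz within distance $2R$ of $x_0$. Thus $\Phi(x)\le\Phi(x^*)+\varepsilon/2$. Finally, the condition number is $1+LR^2/\varepsilon$, and every logarithm in (19) is $O(\ell)$. $\square$

**Corollary 2.1.** Consider the minimization of $h_0(x)$ subject to $h_i(x)\le0$, $i=1,\dots,\nu$. Suppose that all functions are convex on $\mathbb R^n$, that $\nabla h_0$ is $L_0$-Lipschitz, and that the other gradients are $L_1$-Lipschitz. Suppose that there is a KKT pair $(x^\circ,y^\circ)$ with $\|x^\circ-x_0\|\le R$ and $\|y^\circ\|_1\le B$, where $B>0$. Put

$$L=L_0+2BL_1,\qquad Y=\{y\ge0:\|y\|_1\le2B\},\qquad r=0.$$

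For $0<\varepsilon\le LR^2$, the number of calls in (21) suffices to find $x$ with

$$h_0(x)\le h_0(x^\circ)+\varepsilon,\qquad h_i(x)\le\varepsilon/B,\quad i=1,\dots,\nu.$$

**Proof.** Let $\chi(x)=\max\{0,h_1(x),\dots,h_\nu(x)\}$, so that $\Phi=h_0+2B\chi$. The KKT conditions give $h_0(x)+B\chi(x)\ge h_0(x^\circ)$. Hence $\Phi(x)\ge\Phi(x^\circ)+B\chi(x)$, and Theorem 2.3 gives both claims. $\square$

### 2.2. Optimality of the Additive Bound

The second term of (3) is necessary already for $h=0$. In sufficiently large dimension, every deterministic first-order method needs order $\sqrt{LR^2/\varepsilon}$ calls on some smooth convex function, provided that $\varepsilon/(LR^2)$ is below an absolute constant. For strongly convex functions with $\kappa\ge2$ and small $\varepsilon/(\mu R^2)$, it needs order $\sqrt\kappa\ln(\mu R^2/\varepsilon)$ calls (Ref. 20).

The first term follows from the classical resisting oracle argument (Refs. 13, 20). We include it to show that the hard problems have moderate $V$.

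**Proposition 2.1.** Let $n>\nu\ge3$, $L,R>0$, $x_0=0$ and $r=0$, and let $Y$ be the unit ball. Consider any deterministic algorithm making at most $\lfloor\nu/3\rfloor$ calls. There is a problem (2), with $h_0(x)=\frac L2\|x\|^2$, affine $h$, $\|x^*\|=R$ and $V\le2\nu LR$, on which its output $x$ satisfies

$$\Phi(x)-\Phi(x^*)\ge E(x)\ge LR^2/4.$$

**Proof.** Put $K=\lfloor\nu/3\rfloor$ and $N=2K$. We may assume that exactly $K$ calls are made. For orthonormal $b_1,\dots,b_N\in\mathbb R^\nu$ and orthonormal $p_1,\dots,p_N\in\mathbb R^n$, let

$$h(x)=NLR\Big[\Big(p_1^Tx-\frac R{\sqrt N}\Big)b_1+\sum_{i=2}^N(p_i^Tx-p_{i-1}^Tx)\,b_i\Big].$$

Then $V\le2NLR\le2\nu LR$. The points

$$x^*=\frac R{\sqrt N}\sum_{i=1}^Np_i,\qquad y^*=-N^{-3/2}\sum_{i=1}^N(N-i+1)\,b_i$$

satisfy $h(x^*)=0$, $\nabla f(x^*,y^*)=0$ and $\|y^*\|\le1$. Thus they form a saddle point.

Choose $b_k$ and $p_k$ after seeing the $k$-th query, orthogonal to their predecessors and to the respective components of the first $k$ queries. After the output $x$ is announced, choose the remaining vectors orthogonal to their predecessors and to all queries, with $p_i\perp x$ as well. This is possible because $\nu\ge3K$ and $n\ge3K+1$.

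The answer to the $k$-th query involves only vectors of index at most $k$, so the construction is consistent. Since $p_i^Tx=0$ for $i>K$, we have $E(x)=\frac L2\|x-x^*\|^2\ge LR^2/4$. $\square$

On both families of hard problems, the quantity $\ell$ in (21) is $O(\ln(2\nu LR^2/\varepsilon))$. Hence (21) is optimal among deterministic algorithms, up to powers of this logarithm.

### 2.3. General Concave Dependence on the Multipliers

The construction of Section 2 requires $S_e$ and $q_j$ to be affine in $y$. Without this structure we do not obtain (3). A simpler argument nevertheless reduces the factor $\nu$ of Refs. 10–11 to $\sqrt\nu$. As in those papers, we cut in $y$ and accelerate in $x$. The difference is that all inner runs share a single distance budget.

Let $Y$ be as in (A). Suppose that $f(\cdot,y)$ is convex with $L$-Lipschitz gradient for each $y\in Y$, and that $f(x,\cdot)$ is continuous and concave for each $x$. A call now returns $f(x,y)$, $\nabla f(x,y)$ and a supergradient $\sigma(x,y)$ with respect to $y$. Let $X=\{x:\|x-x_0\|\le R\}$.

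**Theorem 2.4.** Under these assumptions, suppose that $\Phi=\max_{y\in Y}f(\cdot,y)$ has a minimizer $x^\circ\in X$, and that

$$|f(x,y)|+|\sigma(x,y)^T(y'-y)|\le W,\qquad x\in X,\ y,y'\in Y.$$

Let $0<\varepsilon\le W$ and $\ell=\ln(2W/\varepsilon)$. Then a deterministic algorithm finds $x$ with $\Phi(x)-\Phi(x^\circ)\le3\varepsilon$ using

$$O\Big(\nu\,\ell^2+\sqrt{\nu LR^2/\varepsilon}\;\ell^{3/2}\Big)$$

calls.

**Proof.** We use the accelerated projected gradient method of Ref. 21. For a convex $\varphi$ with $L$-Lipschitz gradient and a starting point $\zeta_0\in X$, it generates $\xi_k,\zeta_k\in X$, with one gradient per step, such that

$$\frac{k(k+1)}{4L}\big[\varphi(\xi_k)-\varphi(x)\big]+\frac12\|\zeta_k-x\|^2\le\frac12\|\zeta_0-x\|^2,\qquad x\in X. \tag{22}$$

Fix a level $c$. We describe a test that either proves $c<\Phi(x^\circ)$ or returns $x$ with $\Phi(x)\le c+2\varepsilon$.

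Put $K=\lceil3\nu\ell\rceil$, $Y_1=Y$ and $z=x_0$. For $j=1,\dots,K$, let $y_j$ be the centroid of $Y_j$. Run the method on $\varphi=f(\cdot,y_j)$ from $\zeta_0=z$, until the first $k_j\ge1$ with $\varphi(\xi_{k_j})\le c+\varepsilon$. Then set

$$x_j=\xi_{k_j},\qquad z=\zeta_{k_j-1},\qquad \sigma_j=\sigma(x_j,y_j),$$

$$Y_{j+1}=\{y\in Y_j:\sigma_j^T(y-y_j)\ge0\}.$$

If $\sigma_j=0$, return $x_j$ at once.

Suppose that $c\ge\Phi(x^\circ)$. Then $f(x^\circ,y_j)\le c$ for every $j$. By (22), each run stops, and run $j$ decreases $\|z-x^\circ\|^2$ by at least $(k_j-1)^2\varepsilon/(2L)$. Hence $\sum_j(k_j-1)^2\le2LR^2/\varepsilon$, and the Cauchy–Schwarz inequality gives

$$\sum_jk_j\le K+\sqrt{2KLR^2/\varepsilon}. \tag{23}$$

If this budget is exceeded, we stop the test and conclude that $c<\Phi(x^\circ)$.

Otherwise, define

$$\Lambda_j(y)=f(x_j,y_j)+\sigma_j^T(y-y_j),\qquad \Lambda=\min_j\Lambda_j.$$

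The function $\Lambda$ is concave, satisfies $|\Lambda|\le W$ on $Y$, and is at most $c+\varepsilon$ on $Y\setminus Y_{K+1}$.

Suppose that $\Lambda(y)>c+2\varepsilon$ at some $y\in Y$, and put $\alpha=\varepsilon/(2W)$. Then $\Lambda>c+\varepsilon$ on $(1-\alpha)y+\alpha Y$, so $\operatorname{vol}Y_{K+1}\ge\alpha^\nu\operatorname{vol}Y$. However, by Grünbaum's theorem (Ref. 22), a cut through the centroid retains at most the fraction $1-\exp(-1)$ of the volume. With our choice of $K$ this is a contradiction.

Thus $\Lambda\le c+2\varepsilon$ on $Y$. By the minimax theorem, some convex combination $\sum_j\lambda_j\Lambda_j$ has the same upper bound on $Y$, and it can be found without further calls. Since $f(x_j,\cdot)\le\Lambda_j$, convexity in $x$ gives $\Phi(\sum_j\lambda_jx_j)\le c+2\varepsilon$.

Finally, bisect on $c\in[-W,W]$, using $x_0$ as the point for the level $W$. The lower endpoint never exceeds $\Phi(x^\circ)$. After $O(\ell)$ tests the interval has length at most $\varepsilon$, and the point for its upper endpoint is $3\varepsilon$-optimal. The number of calls follows from (23). $\square$

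## 3. Conclusions and Perspectives

For linear systems, planar methods limit the number of exceptional steps by the number of negative eigenvalues. We have shown that a similar principle governs the whole oracle cost of smooth convex Lagrangian problems. Up to logarithmic factors, $\nu$ nonlinear constraints add $\nu$ Lagrangian gradients to the cost of unconstrained minimization, which is the price of evaluating the Jacobian once. No deterministic method can do better in the worst case.

The result concerns oracle complexity in exact arithmetic. Each trial step solves two concave maximization problems in $\nu$ variables; these are quadratic programs when $Y$ is a polyhedron and $r$ is quadratic. The repairs also require stored vectors and small difference quotients. We have not optimized the constants or the logarithms, and we make no claim about floating point behaviour or practical speed.

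Two questions remain open. The first is whether the additive bound holds for general concave dependence on $y$, where Theorem 2.4 leaves a factor of up to $\sqrt\nu$. The second is what can be achieved for nonlinear problems whose concave directions are not known in advance, which is the situation faced by the planar methods themselves.
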